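\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem*{notation}{Notation}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cV}{\mathcal{V}}
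\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\osc}{osc}

\title{Worst-Case Error of the Jefferson--D'Hondt\\ Seat Allocation Formula under Smooth Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately the expected number of seats under the Jefferson--D'Hondt method can be predicted from the vote distributions of groups of $k$ out of $n$ parties. We assume that these marginal densities have uniformly bounded total variation and let the district magnitude tend to infinity, taking the worst distribution for each magnitude. The error of the affine seat allocation formula, in seats per district, is then $n/8+O(1)$ for $k=1$, of order $n^{1/4}\log n$ for $k\in\{2,3\}$ and $n\ge k+2$, and of order $(n/k)^{1/4}$ for $4\le k\le n/20$. It vanishes only for $k=n-1$. For $k\ge2$, no formula based on the same marginals has a smaller worst-case error, and for $k=1$ none gains more than a quarter of a seat. We also show by a four-party example that a bound on mean rounding residuals stated by Boratyn, S{\l}omczy\'nski, and Stolicki requires an additional assumption.
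\end{abstract}

\noindent\textbf{Keywords:} apportionment, Jefferson--D'Hondt method, seat bias, marginal distributions, bounded independence

\section{Introduction}

The \textbf{Jefferson--D'Hondt method} distributes the $m$ seats of a district among $n$ parties by scaling their vote shares by a common multiplier and rounding down. The multiplier is tuned so that exactly $m$ seats are handed out. The method is widely used in parliamentary elections and is known to favor large parties.

\citet{FSS} proposed a \textbf{seat allocation formula} that quantifies this advantage in multi-district elections. When all parties are relevant,\footnote{That is, when all vote shares exceed $1/(2m+n)$. This holds in all our examples for large $m$.} it predicts that a party with aggregate vote share $p_i$ wins
\begin{equation}\label{eq:formula}
\Big(m+\frac n2\Big)p_i-\frac12
\end{equation}
seats per district. \citet{BSS} derived (\ref{eq:formula}) from three assumptions. The essential one, \textbf{A1}, asks for multipliers under which each party's rounding residual averages $1/2$ (\textbf{A1a}) and its vote share is uncorrelated with the multiplier (\textbf{A1b}). To support \textbf{A1a}, they treat districts as independent draws from a smooth distribution and state an $O(1/m)$ error bound involving only the total variation of the density of a \emph{single} party's share. They leave \textbf{A1b} open.

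A justification of this kind would be valuable, because the vote distribution of one party, or of a few, is much easier to estimate than the joint distribution of all of them. In this article, we determine how far it can be taken. Suppose that the joint density of every $k$ vote shares has total variation bounded independently of $m$. We prove that, as $m\to\infty$, the worst-case error of (\ref{eq:formula}) is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll}
\hline
Size of the groups & Error in seats per district\\
\hline
$k=1$ & between $(n-2)/8$ and $n/8$\\
$k\in\{2,3\}$, $n\ge k+2$ & of order $n^{1/4}\log n$\\
$4\le k\le n/20$ & of order $(n/k)^{1/4}$\\
$0.98n\le k\le n-2$ & positive, but $O(0.9^n)$\\
$k=n-1$ & zero\\
\hline
\end{tabular}
\end{center}
These are errors in expectation, so they do not average out over districts. Moreover, each lower bound is witnessed by two vote distributions whose $k$-party marginals are identical. It therefore applies to every refinement of (\ref{eq:formula}) that uses those marginals, however complicated. The witnesses depend on $m$ and are not meant to resemble empirical data.

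Sec.~\ref{secConf} restates the method in terms of rounding residuals, and Sec.~\ref{secLit} reviews earlier work. In Sec.~\ref{secThm} we state Theorem~\ref{thm:main} and reduce it to a problem in which $m$ does not appear. Secs.~\ref{secLower} and~\ref{secUpper} contain the lower and the upper bounds. Finally, Sec.~\ref{secA1} returns to assumption \textbf{A1}.

Vectors are set in bold. The letters $C$ and $\gamma$ denote positive absolute constants, which may change from line to line. By symmetry, we only consider the seats of the first party.

\begin{notation}
Let:
\begin{itemize}
\setlength\itemsep{0.1em}
\item $n\ge3$ be the \emph{number of parties}, $m$ the \emph{district magnitude}, and $\mu:=m+n/2$;
\item $\Delta_n$ be the \emph{simplex} of vote share vectors, with vertices $\be_1,\dots,\be_n$;
\item $s_j$ be the \emph{number of seats} of the $j$-th party;
\item $\T:=\R/\Z$ and $\Gamma:=\{\by\in\T^n:\sum_j y_j=n/2 \bmod 1\}$;
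\item $H:=\{\bx\in\R^n:\sum_j x_j=0\}$ and $\mathbf 1:=(1,\dots,1)$;
\item $\psi(x):=x-\lfloor x\rfloor-1/2$ be the \emph{centered rounding residual};
\item $\bx_I$ be the vector of coordinates of $\bx$ indexed by $I\subseteq\{1,\dots,n\}$;
\item $\osc g:=\sup g-\inf g$ be the \emph{oscillation} of a function $g$.
\end{itemize}
\end{notation}

\section{The Jefferson--D'Hondt Method and Its Residuals}\label{secConf}

\subsection{Configurations}

For $\bp\in\Delta_n$, $\by\in\T^n$, and $t\in\R$, put
\begin{gather*}
N_j(t):=tp_j-\psi(y_j+tp_j),\qquad S(t):=\sum_{j=1}^n\psi(y_j+tp_j),\\
N(t):=\sum_{j=1}^nN_j(t)=t-S(t).
\end{gather*}
Each $N_j$ is a non-decreasing, right-continuous step function with unit jumps, and is constant if $p_j=0$. The values of $N$ are integers if and only if $\by\in\Gamma$.

\begin{definition}[Configuration]
A \emph{configuration} is a pair $(\bp,\by)\in\Delta_n\times\Gamma$. It is \emph{regular} if $N$ has a zero and $y_j\ne0$ whenever $p_j=0$. The zeros of $N$ then form an interval of positive length, on which every $N_j$ is constant. We denote its midpoint by $T$ and call $\eta(\bp,\by):=N_1(T)$ the \emph{error} of the configuration.
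\end{definition}

Directly from the definition,
\begin{equation}\label{eq:T}
T=S(T),\qquad |T|\le n/2,\qquad |\eta-p_1T|\le1/2.
\end{equation}

\begin{observation}\label{obs:election}
If $\by=\mu\bp\bmod1$, then $N(t)=\sum_j\lfloor(\mu+t)p_j\rfloor-m$. Thus $\mu+t$ is an admissible multiplier exactly when $N(t)=0$. If all shares are positive and there is no electoral tie, the configuration is regular and
\[
\eta=s_1-\Big(\mu p_1-\frac12\Big).
\]
\end{observation}

\begin{lemma}\label{lem:cont}
Regular configurations form an open subset of $\Delta_n\times\Gamma$, on which $\eta$ is continuous. If $(\bp,\by)$ is regular, so is $(\bp,-\by)$, and $\eta(\bp,-\by)=-\eta(\bp,\by)$.
\end{lemma}

\begin{proof}
In a regular configuration, $y_j+Tp_j\ne0$ for every $j$. With the number $T$ held fixed, each $N_j(T)$ is therefore continuous near that configuration, and the integer $N(T)$ remains zero. Since $\psi(-x)=-\psi(x)$ for $x\notin\Z$, replacing $(\by,T)$ by $(-\by,-T)$ changes the sign of every $N_j(T)$.
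\end{proof}

\subsection{Random Configurations}

\begin{definition}[$k$-uniformity]
Let $1\le k\le n-1$. A random configuration $(\bP,\bY)$ is \emph{$k$-uniform} if, whenever $|I|\le k$, the vector $\bY_I$ is uniform on $\T^I$ and independent of $\bP_I$.
\end{definition}

Note that $\bY_I$ may depend on the shares of parties outside $I$.

\begin{lemma}\label{lem:regular}
If $k\ge2$, a $k$-uniform configuration is almost surely regular.
\end{lemma}

\begin{proof}
If $N_a$ and $N_b$, $a\ne b$, jump simultaneously, then $(Y_a,Y_b)$ belongs to the null set $\{-t(P_a,P_b):t\in\R\}\subset\T^2$. Hence almost surely $N$ has only unit jumps, and so attains every integer. Also $Y_j\ne0$ almost surely.
\end{proof}

\section{Prior Research on Seat Bias and Bounded Independence}\label{secLit}

For a fixed absolutely continuous joint distribution of vote shares, the expected error of (\ref{eq:formula}) tends to zero as $m\to\infty$; see \citet[Secs.~6.10 and~7.3]{Puk} and \citet[Sec.~6]{Jan}, who also surveys the earlier literature. The case $k=n-1$ of our theorem is essentially this known result. Without any distributional assumption, the sharp bound is $|\eta|\le\frac12+\frac{n-2}2p_1$ \citep[Thm.~3.3]{Jan}. Treating the multiplier as time, as in Sec.~\ref{secConf}, also follows Janson. The only statement known to us that lies between these two extremes, and relies on the smoothness of marginals alone, is the one in \citep[Sec.~5]{BSS}. We examine it in Sec.~\ref{secA1}.

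Our reduction leads to questions about $k$-wise independent variables. \citet{DGJSV} showed that $k$-wise independence determines the distribution function of a sum of random signs to within $k^{-1/2}$, up to logarithmic factors. The multiplier fluctuates on the scale $\sqrt n$, so using estimates of that kind for one multiplier at a time suggests an error of $\sqrt{n/k}$. The true order is the square root of this. The exponent $1/4$ has the same origin as in the theory of sample quantiles of \citet{Bah} and \citet{Kie}: it measures the oscillation of a process over the window in which a level crossing is uncertain.

We borrow three tools from this literature. \citet{BKR} constructed $k$-wise independent walks with a prescribed residue by trimming blocks until their sums are exactly uniform, and we use that device in Proposition~\ref{prop:lower}. \citet{Nar} constructed pairwise independent walks of length $b$ with expected maximum of order $\sqrt b\log b$, which supply the logarithm for $k=2,3$. Comparing expectations through the Taylor expansion of a band-limited function, as in Lemma~\ref{lem:compare}, is a technique of \citet{KNW}. In addition, Lemma~\ref{lem:chain} is a standard chaining argument of Rademacher--Menshov type, and Proposition~\ref{prop:positive} uses the switching components familiar from tomography.

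\section{The Worst-Case Error Theorem}\label{secThm}

For $v>0$, let $\cF_k(v)$ be the class of distributions of $\bP$ with a smooth density supported in the interior of $\Delta_n$, such that the density $f_I$ of $\bP_I$ satisfies
\[
\int\|\nabla f_I\|\le v\qquad\text{whenever }|I|=k.
\]
Electoral ties have probability zero under these distributions.

\begin{definition}[Worst-case errors]
The \emph{error of the formula} and the \emph{unavoidable error} are, respectively,
\begin{align*}
R_k(n)&:=\sup_{v>0}\ \limsup_{m\to\infty}\ \sup_{\cV\in\cF_k(v)}\Big|\E_\cV\Big(s_1-\mu P_1+\frac12\Big)\Big|,\\
R_k^*(n)&:=\sup_{v>0}\ \liminf_{m\to\infty}\ \sup_{\cV_+,\cV_-}\frac12\big|\E_{\cV_+}s_1-\E_{\cV_-}s_1\big|.
\end{align*}
The last supremum is over pairs in $\cF_k(v)$ all of whose $k$-party marginals coincide. Empty suprema are zero.
\end{definition}

Clearly $R_k^*(n)\le R_k(n)$.

\begin{theorem}\label{thm:main}
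Let $n\ge3$ and $1\le k\le n-1$. Then:
\begin{enumerate}
\item[(a)] $(n-2)/8\le R_1^*(n)\le R_1(n)\le n/8$, and $R_1^*(4)=R_1(4)=1/2$;
\item[(b)] if $k\ge2$, then $R_k^*(n)=R_k(n)$;
\item[(c)] if $k\in\{2,3\}$ and $n\ge k+2$, then $\gamma n^{1/4}\log n\le R_k(n)\le Cn^{1/4}\log n$;
\item[(d)] if $k\ge4$, then $R_k(n)\le C(n/k)^{1/4}$, and if also $k\le n/20$, then $R_k(n)\ge\gamma(n/k)^{1/4}$;
\item[(e)] if $k\ge0.98n$, then $R_k(n)\le C\cdot0.9^n$;
\item[(f)] $R_k^*(n)>0$ for every $k\le n-2$, while $R_{n-1}(n)=0$.
\end{enumerate}
\end{theorem}

A predictor that sees only the marginals gives the same answer for $\cV_+$ and $\cV_-$. Hence:

\begin{corollary}
Replace (\ref{eq:formula}) in the definition of $R_k(n)$ by any function of $m$ and of the $k$-party marginal distributions. The resulting error is at least $R_k(n)$ if $k\ge2$, and at least $R_1(n)-1/4$ if $k=1$.
\end{corollary}

The proof of Theorem~\ref{thm:main} starts with two lemmas that eliminate $m$.

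\begin{lemma}\label{lem:realize}
If $(\bP,\bY)$ is $k$-uniform and almost surely regular, then $R_k^*(n)\ge|\E\eta(\bP,\bY)|$.
\end{lemma}

\begin{proof}
Fix $\varepsilon\in(0,1)$ and let $\mu>4n^2/\varepsilon$. Let $\bZ$ have a smooth density on $H$, not depending on $m$, with $\|\bZ\|_\infty\le\varepsilon/(2n)$. Let $U_{ab}$, $a<b$, be uniform on $(0,1)$. Take all of these independent of each other and of $(\bP,\bY)$, and put
\[
\bX:=\mu\Big((1-\varepsilon)\bP+\frac\varepsilon n\mathbf 1+\bZ\Big)+\sum_{a<b}U_{ab}(\be_a-\be_b).
\]
Then $\bX/\mu\in\Delta_n$, and all its coordinates exceed $\varepsilon/(4n)$. Let $\chi$ be a smooth probability density with respect to normalized Haar measure on $\Gamma_0:=\{\by\in\T^n:\sum_jy_j=0\}$, supported within $\varepsilon$ of the origin. Since $\bX\mp\bY\bmod1$ lies in $\Gamma_0$, we may define weights
\[
W_\pm:=\chi(\bX\mp\bY).
\]

Let $|I|\le k$. The terms $U_{ab}(\be_a-\be_b)$ with $a,b\notin I$ do not affect $\bX_I$, and their sum modulo $1$ is uniform on $\{\by\in\Gamma_0:\by_I=0\}$. Averaging over them turns $W_\pm$ into $\chi_I(\bX_I\mp\bY_I)$, where $\chi_I$ is the marginal of $\chi$ on $\T^I$. The case $I=\varnothing$ gives the first identity below. The second holds because $\bY_I$ is uniform and independent of $\bX_I$:
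\begin{equation}\label{eq:weights}
\E(W_\pm\mid\bP,\bY)=1,\qquad \E(W_\pm\mid\bX_I)=1.
\end{equation}

Let $\cV_\pm$ be the distribution of $\bX/\mu$ after reweighting by $W_\pm$. Its density is smooth, because $\chi$ and the density of $\bZ$ are. By (\ref{eq:weights}), both $\cV_+$ and $\cV_-$ have the $k$-party marginals of the unweighted vector $\bX/\mu$. That vector is the sum of $\bZ$ and an independent vector, so $\cV_\pm\in\cF_k(v)$ for some $v$ independent of $m$.

Again by (\ref{eq:weights}), reweighting preserves the distribution of $(\bP,\bY)$. After reweighting, $(\bX/\mu,\bX\bmod1)$ lies within $2\varepsilon$ of $(\bP,\pm\bY)$ in every coordinate. By Observation~\ref{obs:election}, Lemma~\ref{lem:cont}, and bounded convergence,
\[
\E_{\cV_\pm}\Big(s_1-\mu P_1+\frac12\Big)\longrightarrow\pm\E\eta(\bP,\bY)\qquad\text{as }\varepsilon\to0,
\]
uniformly in $\mu>4n^2/\varepsilon$. The two distributions have the same mean, and the lemma follows.
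\end{proof}

\begin{lemma}\label{lem:reduce}
If $k\ge2$, then $R_k^*(n)=R_k(n)=\sup|\E\eta(\bP,\bY)|$, where the supremum is over all $k$-uniform configurations.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:regular} and~\ref{lem:realize}, it suffices to bound $R_k(n)$ by the supremum. Take any sequence $m\to\infty$ and vectors $\bP^m$ with distributions in $\cF_k(v)$. By compactness, $(\bP^m,\mu\bP^m\bmod1)$ converges in distribution along a subsequence to some $(\bP,\bY)$. For $|I|=k$, $\bx\in\R^I$, and $\mathbf h\in\Z^I\setminus\{0\}$, integration by parts gives
\[
\big|\E\exp\big(\mathrm i(\bx+2\pi\mu\mathbf h)\cdot\bP_I^m\big)\big|\le\frac v{\|\bx+2\pi\mu\mathbf h\|}\longrightarrow0.
\]
Hence $(\bP,\bY)$ is $k$-uniform. The function $\eta$ is bounded and almost surely continuous at $(\bP,\bY)$, so the expected errors converge along the subsequence to $\E\eta(\bP,\bY)$.
\end{proof}

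This proves part (b). If $k=n-1$, then $\bY$ is uniform on $\Gamma$ and independent of $\bP$. The symmetry in Lemma~\ref{lem:cont} then gives $\E\eta=0$, so $R_{n-1}(n)=0$.

\section{Lower Bounds}\label{secLower}

\subsection{One-Party Marginals}

\begin{example}\label{ex:eighth}
Let $U$ be uniform on $(-1/2,1/2)$, and put $Y_j:=U+1/2$ for $j\ge3$. Let $Y_1$ be uniform and independent of $U$. Determine $Y_2$ by $\bY\in\Gamma$, so that $Y_2$ is also uniform and independent of $U$. Put $\bP:=\be_1$ if $U>0$ and $\bP:=\be_2$ otherwise. This configuration is $1$-uniform and almost surely regular. If $U>0$, then $\eta=-\sum_{j\ge2}N_j(T)=\psi(Y_2)+(n-2)U$. Otherwise $\eta=-\psi(Y_1)$. Hence $\E\eta=(n-2)/8$.
\end{example}

\begin{example}\label{ex:four}
Let $n=4$. Fix $p_1\in(0,1/2)$ and $p_2=p_3=p_4=(1-p_1)/3$. Let $U$ and $J$ be independent and uniform on $(0,1)$ and $\{2,3,4\}$, respectively. Put $Y_j:=U_j-p_j$, where
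\[
U_1:=U,\qquad U_J:=U/3,\qquad U_j:=1-2U/3\quad\text{for }j\notin\{1,J\}.
\]
Every $U_j$ is uniform on $(0,1)$, and $N(1)=1$, so $(\bp,\bY)$ is a $1$-uniform configuration. The last jump of $N_j$ before time $1$ occurs at $1-U_j/p_j$. The latest of these four jumps belongs to party $J$ alone and occurs at $1-U/(1-p_1)$. Just before it, $N$ vanishes. The configuration is therefore regular, with
\[
\eta=N_1(1)=p_1+\frac12-U,\qquad \E\eta=p_1.
\]
\end{example}

By Lemma~\ref{lem:realize}, $R_1^*(n)\ge(n-2)/8$ and, letting $p_1\to1/2$, $R_1^*(4)\ge1/2$.

\subsection{Marginals of Higher Order}

We use one large party, $b$ parties of medium size, and many very small ones. As the multiplier grows, the fortunes of the large party against the medium ones repeat with period $2b$. The residuals of the small parties decide at which point of the period the seats run out. We arrange for this to happen, half of the time, at the point most favorable to the large party.

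Let $b\ge1$, $L:=2b$, $B:=\{1,\dots,b+1\}$, and $A:=\{b+2,\dots,n\}$. Put $p_1:=1/2$, $p_j:=1/L$ for $2\le j\le b+1$, and $p_j:=0$ for $j\in A$. (Lemma~\ref{lem:realize} turns the zeros into small positive shares.) For $\by_B\in\T^B$, define the $L$-periodic step function
\[
G(t):=\frac12\sum_{j=2}^{b+1}\psi\Big(y_j+\frac tL\Big)-\frac12\psi\Big(y_1+\frac t2\Big).
\]

\begin{proposition}\label{prop:lower}
Let $k\ge3$ and $n\ge20kb^2$. Let $\nu$ be a distribution on $\T^B$ under which any $k$ or fewer coordinates are independent and uniform. Then
\[
R_k^*(n)\ge\frac14\,\E_\nu\osc G.
\]
\end{proposition}

\begin{proof}
Split $S(t)=S_A+S_B(t)$ according to the two groups of parties, noting that $S_A$ does not depend on $t$. Since $T=S_A+S_B(T)$, every regular configuration satisfies
\begin{equation}\label{eq:etaG}
\eta=\frac T2-\psi\Big(y_1+\frac T2\Big)=\frac{S_A}2+G(T).
\end{equation}

\emph{The parties in $B$.} The shifts $\by_B\mapsto\by_B+u\bp_B$, $u\in\R/L\Z$, and the reflection $\by_B\mapsto-\by_B$ preserve both $\osc G$ and the assumption on $\nu$. By averaging, we may assume that $\nu$ is invariant under them. Reflection exchanges $\max G$ and $-\min G$, so $\E_\nu\max G=\frac12\E_\nu\osc G$.

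Draw $\bY_B'$ from $\nu$, draw $\tau'$ uniformly from the maximizers of its function $G$ in $\R/L\Z$, and put
\[
\Theta:=\tau'-S_B(\tau')\bmod L.
\]
For every $u$, the pair $(\bY_B'+u\bp_B,\tau'-u)$ has the same distribution as $(\bY_B',\tau')$ and yields $\Theta-u$ in place of $\Theta$. Thus $\Theta$ is uniform on $\R/L\Z$.

\emph{The parties in $A$.} Let $\bY_A$ be uniform on $\T^A$. As $n\ge20kb^2$, we can divide $A$ into $2k+1$ blocks, each of size at least $2L^2$. Let $\Sigma_r$ be the sum of $\psi(Y_j)$ over the $r$-th block, and let $g_r$ be the density of $\Sigma_r\bmod L$ with respect to normalized Haar measure. This density is even. Since $|\sin x/x|\le(1+x^2/3)^{-1/2}$, its Fourier coefficient of index $h\ne0$ has modulus at most
\[
\Big|\frac{\sin(\pi h/L)}{\pi h/L}\Big|^{2L^2}\le\Big(1+\frac{\pi^2h^2}{3L^2}\Big)^{-L^2}\le\Big(1+\frac{\pi^2h^2}{12}\Big)^{-4}.
\]
These bounds sum to less than $1/2$, so $g_r\ge1/2$.

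Given $\bY_A$, \emph{mark} the $r$-th block with probability $1/(2g_r(\Sigma_r))$, independently for different $r$. The marks are independent fair coins, and the blocks remain independent conditionally on them. The sum of a marked block is uniform modulo $L$. The sum of an unmarked block is uniform modulo $1$, because this holds both unconditionally and for a marked block. Let $\mathcal M$ be the event that at least $k+1$ blocks are marked, so that $\Pr(\mathcal M)=1/2$.

\emph{The coupling.} On $\mathcal M$, draw $(\bY_B,\tau)$ from the conditional distribution of $(\bY_B',\tau')$ given $\Theta=S_A\bmod L$. Then
\begin{equation}\label{eq:lock}
N(\tau)=\tau-S_B(\tau)-S_A\equiv0\pmod L,
\end{equation}
and in particular $\bY\in\Gamma$. Off $\mathcal M$, draw $\bY_B$ uniformly subject to $\bY\in\Gamma$.

To verify $k$-uniformity, let $|I|\le k$, and condition on the marks and on $\bY_{I\cap A}$. On $\mathcal M$, some marked block misses $I$. Hence $S_A$ is uniform modulo $L$, and $\bY_B$ has distribution $\nu$. Off $\mathcal M$, some block still misses $I$. Hence $S_A$ is uniform modulo $1$, and $\bY_B$ is uniform on $\T^B$. In either case $\bY_{I\cap B}$ is conditionally uniform. Since $\bY_{I\cap A}$ is uniform, so is $\bY_I$.

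\emph{The error.} Reflection preserves the joint distribution of $\bY_A$ and the marks. Off $\mathcal M$, it preserves the distribution of all of $\bY$. Thus $\E(S_A\mid\mathcal M)=0$ and $\E(\eta\mid\mathcal M^c)=0$. On $\mathcal M$, by (\ref{eq:lock}) and the identity $N(t+L)=N(t)+L$, some representative of $\tau$ is a zero of $N$. As $G$ is constant on the zeros of $N$, we have $G(T)=\max G$. By (\ref{eq:etaG}),
\[
\E\eta=\frac12\,\E_\nu\max G=\frac14\,\E_\nu\osc G,
\]
and Lemma~\ref{lem:reduce} applies.
\end{proof}

\begin{corollary}\label{cor:lowerk}
If $4\le k\le n/20$, then $R_k^*(n)\ge\gamma(n/k)^{1/4}$.
\end{corollary}

\begin{proof}
Take $b:=\lfloor\sqrt{n/(20k)}\rfloor$ and let $\nu$ be uniform. Since $\psi(y)-\psi(y+1/2)=\pm1/2$, the difference $G(0)-G(b)$ is one quarter of a sum of $b$ independent signs, plus an independent centered term. Hence
\[
\E_\nu\osc G\ge\E_\nu|G(0)-G(b)|\ge\tfrac14\sqrt{b/3}.\qedhere
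\]
\end{proof}

\begin{corollary}\label{cor:lower3}
For all sufficiently large $n$, $R_2^*(n)\ge R_3^*(n)\ge\gamma n^{1/4}\log n$.
\end{corollary}

\begin{proof}
The first inequality follows from Lemma~\ref{lem:reduce}. By \citep[Thm.~1]{Nar}, if $b$ is a sufficiently large power of $4$, there are pairwise independent uniform signs $\epsilon_1,\dots,\epsilon_b$ with
\[
\E\max_{r\le b}|\epsilon_1+\dots+\epsilon_r|\ge\gamma\sqrt b\log b.
\]
Multiplying them by a common independent sign makes them $3$-wise independent. Let $b$ be the largest power of $4$ with $60b^2\le n$.

Let $Z_2,\dots,Z_{b+1}$ be uniform on $(0,1/2)$ and $Y_1$ uniform on $\T$, all independent of each other and of the signs. If $Z_j$ is the $r$-th smallest of the $Z$'s, put $Y_j:=Z_j+(1+\epsilon_r)/4$. Conditioning on the $Z$'s shows that any three coordinates of $\bY_B$ are independent and uniform. Let
\[
\Phi(u):=\sum_{j=2}^{b+1}\psi(Y_j+u),\qquad D(u):=\Phi(-u)-\Phi(1/2-u).
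\]
If $u\in[0,1/2]$ and exactly $r$ of the $Z$'s are smaller than $u$, then $D(u)=\frac12(\sum_{i>r}\epsilon_i-\sum_{i\le r}\epsilon_i)$. Therefore
\[
|\epsilon_1+\dots+\epsilon_r|=|D(0)-D(u)|\le2\osc\Phi\le4\osc G+2.
\]
Proposition~\ref{prop:lower} completes the proof.
\end{proof}

\subsection{Marginals Omitting Two Parties}

\begin{proposition}\label{prop:positive}
If $k\le n-2$, then $R_k^*(n)>0$.
\end{proposition}

\begin{proof}
Let $\bp:=\mathbf 1/n$, $t_0:=n/2-1$, and $\by^0:=-t_0\bp\in\Gamma$. For small $\bz\in H$, consider the configuration $(\bp,\by^0+\bz)$. The function $N_j$ jumps at time $t_0-nz_j$. Just before these $n$ jumps, $N_j=-1/n-z_j$ and $N=-1$. Hence, for almost every small $\bz$,
\[
\eta(\bp,\by^0+\bz)=-\frac1n-z_1+1_K(\bz),\qquad K:=\{\bz\in H:z_1>z_j\text{ for all }j\ge2\}.
\]

Fix $\alpha>0$ so small that $\lambda(\bz):=z_1-\alpha\sum_jjz_j$ is positive on $\overline K\setminus\{0\}$. Note that $\lambda(\be_a-\be_b)\ge\alpha$ for $a<b$. For small $\varepsilon>0$, let $\kappa$ be the convolution of the signed measures $\delta_0-\delta_{\varepsilon(\be_a-\be_b)}$ over all $a<b$. It annihilates affine functions, since it has at least two factors. It has mass $1$ at the origin, and its other atoms satisfy $\lambda\ge\varepsilon\alpha$. Thus, for almost every $\bz$ in $K':=K\cap\{\lambda<\varepsilon\alpha\}$,
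\[
\int\eta(\bp,\by^0+\bz-\bx)\,d\kappa(\bx)=\int1_K(\bz-\bx)\,d\kappa(\bx)=1.
\]

Define a bounded function on $\Gamma$, supported near $\by^0$, by $h(\by^0+\bz):=\int1_{K'}(\bz+\bx)\,d\kappa(\bx)$. The last display gives $\int h\eta>0$. If $|I|\le n-2$, there are $a<b$ outside $I$, and the corresponding factor of $\kappa$ makes the $I$-marginal of $h$ vanish. Hence the density $1+h/\|h\|_\infty$ defines a $k$-uniform configuration. The uniform distribution on $\Gamma$ is almost surely regular and has mean error zero, so the new one is almost surely regular and has $\E\eta>0$. Apply Lemma~\ref{lem:realize}.
\end{proof}

\section{Upper Bounds}\label{secUpper}

\subsection{One-Party Marginals}

\begin{proposition}\label{prop:upper1}
For every $m$ and every $\cV\in\cF_1(v)$,
\[
\Big|\E_\cV\Big(s_1-\mu P_1+\frac12\Big)\Big|\le\frac n8\Big(1+\frac v\mu\Big).
\]
\end{proposition}

\begin{proof}
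Let $\bY:=\mu\bP\bmod1$. The differences $N_j(T)-N_j(0)$ are all non-negative or all non-positive, and they sum to $S(0)$. Hence $\eta+\psi(Y_1)$ lies between $0$ and $S(0)$. In terms of positive and negative parts,
\[
\eta\le\psi(Y_1)_-+\sum_{j\ge2}\psi(Y_j)_+,\qquad-\eta\le\psi(Y_1)_++\sum_{j\ge2}\psi(Y_j)_-.
\]
The density of $Y_j$ is a Riemann sum with mesh $1/\mu$ for the density of $P_j$, so it is at most $1+v/\mu$. Each of the $n$ terms therefore has mean at most $(1+v/\mu)/8$.
\end{proof}

\subsection{Oscillation of the Residuals}

For the rest of this section, fix a $k$-uniform configuration $(\bP,\bY)$ with $k\ge2$. Let $\E_0$ denote expectation when $\bP$ keeps its distribution and $\bY$ is uniform on the whole torus $\T^n$, independently of $\bP$. The norms $\|\cdot\|_q$ refer to $\E_0$. The shifts $\sigma_t(\bp,\by):=(\bp,\by+t\bp)$ preserve $\E_0$.

A function on $\Delta_n\times\T^n$ has \emph{degree at most $d$} if it is a sum of bounded measurable functions, each depending on at most $d$ of the pairs $(p_j,y_j)$. By $k$-uniformity,
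\begin{equation}\label{eq:match}
\E F=\E_0F\qquad\text{if $F$ has degree at most $k$.}
\end{equation}

Under $\E_0$ and given $\bP$, the increment $S(t)-S(t')$ is a sum of independent centered terms bounded by $1$. The $j$-th term has variance $a(1-a)$, where $a$ is the fractional part of $|t-t'|P_j$. Summing the variances and applying Rosenthal's inequality, we get
\begin{equation}\label{eq:incr}
\|S(t)-S(t')\|_2\le|t-t'|^{1/2},\qquad\|S(t)-S(t')\|_{16}\le C(1+|t-t'|)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:chain}
For every $\ell\ge1$ and $q\in\{2,4\}$, there is a function $\Omega_q\ge1$ on $\Delta_n\times\T^n$ such that $\Omega_q^q$ has degree at most $q$ and
\[
|S(t)-S(0)|\le\Omega_q\sqrt\ell\,(1+|t|/\ell)^{3/4}\qquad\text{for all }t\in\R.
\]
Moreover, $\|\Omega_2\|_2\le C\log(2\ell)$ and $\|\Omega_4\|_{16}\le C$.
\end{lemma}

\begin{proof}
For $0\le h\le J$, cut $[-2^J,2^J]$ into intervals of length $2^h$. Let $V_{q,J,h}$ be the sum of the $q$-th powers of the increments of $S$ over them. The interval between $0$ and any integer of modulus at most $2^J$ is a union of such intervals, of distinct lengths. Since $t-S(t)$ is non-decreasing, $S(r+1)-1\le S(t)\le S(r)+1$ for $r\le t\le r+1$. Therefore
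\[
\omega_J:=\sup_{|t|\le2^J}|S(t)-S(0)|\le1+\sum_{h=0}^JV_{q,J,h}^{1/q}.
\]
By H\"older's inequality, $\omega_J^q\le F_{q,J}$, where
\[
F_{2,J}:=2+2(J+1)\sum_{h=0}^JV_{2,J,h},\qquad F_{4,J}:=C+C\sum_{h=0}^J2^{(J-h)/2}V_{4,J,h}.
\]
By (\ref{eq:incr}), $\E_0F_{2,J}\le C(J+1)^22^J$ and $\|F_{4,J}\|_4\le C4^J$. Define
\[
\Omega_q^q:=1+8\ell^{q/4}\sum_{J:\,2^J\ge\ell}2^{-3qJ/4}F_{q,J}.
\]
The coefficients of the powers of increments in this series have a finite sum, so its degree is at most $q$. The moment bounds follow by summation. For the pointwise bound, use the least $J$ with $2^J\ge\max(\ell,|t|)$, which satisfies $2^J\le2(\ell+|t|)$.
\end{proof}

\begin{proposition}\label{prop:upperSmall}
We have $|\E\eta|\le Cn^{1/4}\log n$. If $k\ge4$, then $|\E\eta|\le Cn^{1/4}$.
\end{proposition}

\begin{proof}
By the monotonicity of $N$ and Chebyshev's inequality, for $t>0$,
\[
\Pr(|T|>t)\le\Pr(S(t)\ge t)+\Pr(S(-t)\le-t)\le\frac n{6t^2}.
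\]
With $\ell:=\sqrt n$, this gives $\E(1+|T|/\ell)^{3/2}\le C$. By (\ref{eq:match}), $\E(P_1S(0))=0$. Hence (\ref{eq:T}), Lemma~\ref{lem:chain}, and the Cauchy--Schwarz inequality yield
\[
|\E\eta|\le\frac12+\E|S(T)-S(0)|\le\frac12+Cn^{1/4}(\E\Omega_q^q)^{1/q}.
\]
If $q\le k$, the last factor equals $\|\Omega_q\|_q$ by (\ref{eq:match}).
\end{proof}

\subsection{Dependence on the Order of the Marginals}

To gain the factor $k^{-1/4}$, we approximate $T$ by a smoothed crossing time rather than by $S(0)$. Let $k\ge10$, $d:=\lfloor k/2\rfloor$, and $\ell:=3\sqrt{n/d}$. Let $w$ be the probability density proportional to $x^{-4}\sin^4(x/(4\ell))$. Its Fourier transform is supported in $[-1/\ell,1/\ell]$, and
\begin{equation}\label{eq:w}
|w^{(d)}(x)|\le\ell^{-d-1},\qquad w(x)\le C\ell^{-1}(1+|x|/\ell)^{-4}.
\end{equation}

\begin{lemma}\label{lem:compare}
Let $X=\sum_jX_j(p_j,y_j)$, where $|X_j|\le1/2$ and $\int X_j\,dy_j=0$. If $F$ has degree at most $5$, then for every $t\in\R$,
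\[
\big|\E\big(w(t-X)F\big)-\E_0\big(w(t-X)F\big)\big|\le C\ell^{-1}(1+|t|/\ell)^{-2}\|F\|_2.
\]
\end{lemma}

\begin{proof}
By (\ref{eq:match}), $F^2$ and the powers $X^{2r}$, $1\le r\le d$, have the same mean under $\E$ and $\E_0$. Convex comparison with independent variables equal to $\pm1/2$ gives
\[
\E_0X^{2r}\le(2r-1)!!\,(n/4)^r\le(rn/4)^r.
\]

Expand $w(t-X)$ in powers of $X$ up to order $d-1$. The Taylor polynomial times $F$ has degree at most $d+4\le k$, so it contributes nothing to the difference. Under either expectation, the remainder has root mean square at most
\[
\frac{(dn/4)^{d/2}}{\ell^{d+1}d!}=\frac{(d/6)^d}{\ell\,d!}\le\frac{2^{-d}}\ell.
\]
Thus the difference is at most $2^{1-d}\ell^{-1}\|F\|_2$.

On the other hand, (\ref{eq:w}) implies $w(t-X)\le C\ell^{-1}(1+|t|/\ell)^{-4}(1+|X|/\ell)^4$. Since $\|X\|_8\le\sqrt n\le\ell\sqrt d$, the difference is also at most $Cd^2\ell^{-1}(1+|t|/\ell)^{-4}\|F\|_2$. The geometric mean of the two bounds gives the claim, as $d\,2^{-d/2}\le C$.
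\end{proof}

\begin{proposition}\label{prop:upperLarge}
If $k\ge10$, then $|\E\eta|\le C(n/k)^{1/4}$.
\end{proposition}

\begin{proof}
Put
\[
\bar S(t):=\frac1\ell\int_0^\ell S(t+a)\,da,\qquad\bar N(t):=t-\bar S(t),\qquad\Lambda:=1-\frac{S(\ell)-S(0)}\ell\ge0.
\]
The function $\bar N$ is absolutely continuous, maps $\R$ onto $\R$, and has derivative $\Lambda\circ\sigma_t$. Let $\xi$ have density $w$ and be independent of $(\bP,\bY)$. Let $\tau$ be the least solution of $\bar N(\tau)=\xi$. If $W$ denotes the distribution function of $\xi$, then given $(\bP,\bY)$ the variable $\tau$ has distribution function $W(t-\bar S(t))$ and density $w(t-\bar S(t))\,\Lambda\circ\sigma_t$.

\emph{Oscillation near $\tau$.} Let $\Omega:=\Omega_4\circ\sigma_\tau$. The function $\Lambda\Omega_4^4$ has degree at most $5$, and $\|\Lambda\Omega_4^4\|_2\le C$ by (\ref{eq:incr}) and Lemma~\ref{lem:chain}. By Lemma~\ref{lem:compare} and the shift invariance of $\E_0$,
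\begin{align}
\E\Omega^4&=\int\E\Big(w(t-\bar S(t))\,(\Lambda\Omega_4^4)\circ\sigma_t\Big)\,dt\notag\\
&\le C+\int\E_0\Big(w(t-\bar S(0))\,\Lambda\Omega_4^4\Big)\,dt=C+\E_0(\Lambda\Omega_4^4)\le C.\label{eq:Omega}
\end{align}

\emph{Comparison of $T$ with $\tau$.} Put $U:=1+|T-\tau|/\ell$ and $Q:=3\Omega U^{3/4}$. Applying Lemma~\ref{lem:chain} to the configuration shifted by $\tau$, we obtain
\[
|T-\tau+\xi|=|S(T)-\bar S(\tau)|\le\Omega\sqrt\ell\,(U^{3/4}+2^{3/4})\le Q\sqrt\ell.
\]
In particular, $U\le1+|\xi|/\ell+Q$. Young's inequality gives $Q\le\frac34U+\frac{81}4\Omega^4$, and hence $Q\le3(1+|\xi|/\ell)+81\Omega^4$. By (\ref{eq:w}) and (\ref{eq:Omega}),
\begin{equation}\label{eq:Ttau}
\E|T-\tau+\xi|\le C\sqrt\ell.
\end{equation}

\emph{The mean of $P_1\tau$.} Compare the conditional distribution functions of $\tau$ and $\xi+\bar S(0)$. Since $\E(P_1\xi)=\E(P_1\bar S(0))=0$,
\[
\E(P_1\tau)=\int\E D_t\,dt,\qquad D_t:=P_1\big(W(t-\bar S(0))-W(t-\bar S(t))\big).
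\]
Fubini's theorem applies because $|D_t|\le W(t+n/2)-W(t-n/2)$. Shift invariance gives $\E_0D_t=0$. Moreover,
\[
D_t=\int_0^1w\big(t-(1-a)\bar S(0)-a\bar S(t)\big)F_t\,da,\qquad F_t:=P_1\big(\bar S(t)-\bar S(0)\big).
\]
Here $F_t$ has degree at most $2$, and $\|F_t\|_2\le|t|^{1/2}$ by (\ref{eq:incr}). Lemma~\ref{lem:compare} therefore yields
\[
|\E(P_1\tau)|\le C\int\ell^{-1}(1+|t|/\ell)^{-2}|t|^{1/2}\,dt\le C\sqrt\ell.
\]
Together with (\ref{eq:Ttau}) and (\ref{eq:T}), this shows that $|\E\eta|\le C\sqrt\ell\le C(n/k)^{1/4}$.
\end{proof}

The lower bound of order $(n/k)^{1/4}$ cannot be extended to all $k\le n-2$:

\begin{proposition}\label{prop:exp}
If $k\ge0.98n$, then $|\E\eta|\le C\cdot0.9^n$.
\end{proposition}

\begin{proof}
With $t$ ranging over the jump times of $N_1$,
\[
\eta=-\psi(Y_1)+\#\{t>0:N(t)\le0\}-\#\{t\le0:N(t)>0\}.
\]
Only jumps in $[-n/2,n/2]$ can contribute, and there are at most $n+1$ of them. Condition on $(P_1,Y_1)$, which determines these jumps. Fix one of them, $t$, and fix $\theta\in[-\pi,\pi]$. The variables $\zeta_j:=\exp(-\mathrm i\theta\psi(Y_j+tP_j))$, $j\ge2$, are $(k-1)$-wise independent. They have mean $a:=\sin(\theta/2)/(\theta/2)\in[2/\pi,1]$, so $\E|\zeta_j-a|\le\sqrt{1-a^2}<0.78$. Expand
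\[
\prod_{j\ge2}\zeta_j=\sum_{J\subseteq\{2,\dots,n\}}a^{n-1-|J|}\prod_{j\in J}(\zeta_j-a).
\]
Terms with $1\le|J|<k$ have mean zero. There are at most $\sum_{r\le n/50}\binom nr\le(50e)^{n/50}$ terms with $|J|\ge k$, each with mean at most $0.78^{k-1}2^{n-k}$ in modulus. Hence the conditional characteristic function of $N(t)$ at $\theta$ differs from $e^{\mathrm i\theta(t+1/2)}a^{n-1}$ by at most
\[
(100e)^{n/50}\,0.78^{k-1}\le2\cdot0.88^n.
\]

The same holds for the $k$-uniform configuration $(\bP,-\bY)$, in which the first party's share and residual have the same joint distribution. Under our conditioning, $N(t)$ ranges over at most $n$ integers. By Fourier inversion, the conditional probabilities of $N(t)\le0$ for the two configurations differ by at most $4n\cdot0.88^n$. Their mean errors are opposite, so $2|\E\eta|\le4n(n+1)\,0.88^n$.
\end{proof}

We can now assemble the proof of the main result.

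\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from Examples~\ref{ex:eighth} and~\ref{ex:four} and Proposition~\ref{prop:upper1}. Part (b) and the equality $R_{n-1}(n)=0$ were proved in Sec.~\ref{secThm}, and the rest of (f) is Proposition~\ref{prop:positive}. By Lemma~\ref{lem:reduce}, the upper bounds in (c)--(e) follow from Propositions~\ref{prop:upperSmall}--\ref{prop:exp}. The lower bounds in (c) and (d) are Corollaries~\ref{cor:lower3} and~\ref{cor:lowerk}. The finitely many values of $n$ not covered by Corollary~\ref{cor:lower3} are handled by (f), after decreasing $\gamma$.
\end{proof}

\begin{remark}
For $n/20<k\le n-2$ we do not obtain matching bounds. In particular, we do not locate the value of $k/n$ at which $R_k(n)$ begins to tend to zero.
\end{remark}

\begin{remark}[Other linear divisor methods]
Theorem~\ref{thm:main} also holds for the rounding function $\lfloor x+\alpha\rfloor$, $0\le\alpha<1$, with $\mu:=m+(1/2-\alpha)n$ and with the prediction $\mu p_1+\alpha-1/2$. It suffices to use $\by=\mu\bp+\alpha\mathbf 1$ in Observation~\ref{obs:election}, Lemma~\ref{lem:reduce}, and Proposition~\ref{prop:upper1}, and the weights $\chi(\bX+\alpha\mathbf 1\mp\bY)$ in Lemma~\ref{lem:realize}. For $\alpha=1/2$, the theorem thus describes the worst-case bias of the Sainte-Lagu\"e method under smooth marginals.
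\end{remark}

\section{Discussion of Assumption A1}\label{secA1}

In \citep[Sec.~5]{BSS} it is stated that if $P$ has a continuously differentiable density $f_P$ vanishing at $0$ and $1$, and $U\ge u$ has a mixed discrete-continuous distribution, then
\begin{equation}\label{eq:BSS}
|\E\psi(PU)|\le\frac1{12u}\int_0^1|f_P'|.
\end{equation}
This is applied with $P$ a vote share, $U$ an admissible multiplier, and $u=m$. It would imply that the mean residual is within $v/(12m)$ of $1/2$ throughout $\cF_1(v)$. That conclusion fails for every selection of multipliers.

\begin{proposition}
Let $n=4$ and $\delta>0$. There is a $v$ such that, for every sufficiently large $m$, some $\cV\in\cF_1(v)$ gives the first party a mean rounding residual below $\delta$, however the admissible multipliers are selected.
\end{proposition}

\begin{proof}
In any regular configuration, the residual of the first party at a zero $t$ of $N$ equals $tp_1-\eta+1/2$. In Example~\ref{ex:four}, every zero lies below $t_0:=1-U/(1-p_1)$, so this residual is at most
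\[
t_0p_1-\eta+\frac12=U\,\frac{1-2p_1}{1-p_1}.
\]
Choose $p_1$ so close to $1/2$ that the right side is below $\delta/2$. If $t'>t_0$ is not a jump time, then $N(t')>0$, and this persists in all nearby configurations. Since $\eta$ is continuous, the supremum of the residual over admissible multipliers is upper semicontinuous at the configurations of the example. By bounded convergence, the distribution $\cV_+$ from Lemma~\ref{lem:realize} has the required property when $\varepsilon$ is small.
\end{proof}

The derivation of (\ref{eq:BSS}) replaces $\int|\partial_zf_{P,U}(z,y)|\,dy$ by $|f_P'(z)|$. This is correct when $P$ and $U$ are independent, but in general the first quantity can be much larger. In an election the multiplier is computed from the vote shares, so independence cannot be presumed. The deterministic theorem of \citep{BSS}, which derives (\ref{eq:formula}) from \textbf{A1} and two further assumptions, is unaffected.

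\begin{remark}
The distributions $\cV_\pm$ obtained from Example~\ref{ex:four} can be concentrated arbitrarily close to the vote shares $(1/2,1/6,1/6,1/6)$. Formula (\ref{eq:formula}) then predicts a bonus of about half a seat per district for the largest party. The actual bonus is arbitrarily close to a full seat under $\cV_+$ and to zero under $\cV_-$, although each party has exactly the same smooth vote distribution in both cases.
\end{remark}

\begin{thebibliography}{10}

\bibitem[Bahadur(1966)]{Bah}
R.~R. Bahadur. A note on quantiles in large samples. \emph{Annals of Mathematical Statistics} 37 (1966), 577--580.

\bibitem[Benjamini et~al.(2006)]{BKR}
I.~Benjamini, G.~Kozma, and D.~Romik. Random walks with $k$-wise independent increments. \emph{Electronic Communications in Probability} 11 (2006), 100--107.

\bibitem[Boratyn et~al.(2018)]{BSS}
D.~Boratyn, W.~S{\l}omczy\'nski, and D.~Stolicki. Seat allocation and seat bias under the Jefferson--D'Hondt method. arXiv:1805.08291.

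\bibitem[Diakonikolas et~al.(2010)]{DGJSV}
I.~Diakonikolas, P.~Gopalan, R.~Jaiswal, R.~A. Servedio, and E.~Viola. Bounded independence fools halfspaces. \emph{SIAM Journal on Computing} 39 (2010), 3441--3462.

\bibitem[Flis et~al.(2020)]{FSS}
J.~Flis, W.~S{\l}omczy\'nski, and D.~Stolicki. Pot and ladle: a formula for estimating the distribution of seats under the Jefferson--D'Hondt method. \emph{Public Choice} 182 (2020), 201--227.

\bibitem[Janson(2014)]{Jan}
S.~Janson. Asymptotic bias of some election methods. \emph{Annals of Operations Research} 215 (2014), 89--136. Numbering follows arXiv:1110.6369.

\bibitem[Kane et~al.(2010)]{KNW}
D.~M. Kane, J.~Nelson, and D.~P. Woodruff. On the exact space complexity of sketching and streaming small norms. In \emph{Proceedings of the 21st ACM-SIAM Symposium on Discrete Algorithms} (2010), 1161--1178.

\bibitem[Kiefer(1967)]{Kie}
J.~Kiefer. On Bahadur's representation of sample quantiles. \emph{Annals of Mathematical Statistics} 38 (1967), 1323--1342.

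\bibitem[Narayanan(2018)]{Nar}
S.~Narayanan. Pairwise independent random walks can be slightly unbounded. arXiv:1807.04910, version of July 2018. Later versions are titled \emph{3-wise independent random walks can be slightly unbounded}.

\bibitem[Pukelsheim(2014)]{Puk}
F.~Pukelsheim. \emph{Proportional Representation: Apportionment Methods and Their Applications}. Springer, 2014.

\end{thebibliography}

\end{document}
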